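# Deadlocks of gossip reactive power compensation under saturation: an exact criterion for inductive loads and a logarithmic law for random loads

Claude

*Autonomous unpublished manuscript*

Abstract— **Saturation limits can trap pairwise gossip algorithms for reactive power compensation in suboptimal states. We determine how much communication prevents these deadlocks, in the quadratic loss model with inductive demands, for communication graphs that contain the power lines. For almost every demand, on radial and meshed grids, a graph is deadlock-free if and only if it connects every sublevel set of the optimal marginal losses. Only the complete graph works for all demands. Suppose instead that the demands are independent and bounded, with means below the ratings by a fixed margin. Then, on every grid of n nodes with bounded degrees and comparable impedances, O(log n) links per node, each spanning O(log n) lines, suffice with high probability. If the demands have densities bounded below near the ratings, every graph of maximum degree o(log n) fails with high probability. We also bound the convergence time and find the sharp communication range on a single feeder with identical inverters and i.i.d. demands.**

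## I. Introduction

The inverters of a micro-grid can reduce distribution losses by supplying reactive power close to the loads. Gossip is one of the simplest ways to coordinate them: two inverters compare their voltages and shift reactive power from one to the other. The iterates stay feasible, the losses never increase, and the only state is the vector of physical set-points.

Without saturation limits, any connected communication graph leads to the optimum [2]. Bolognani et al. [1] observed that limits destroy this property, and restored it by forwarding messages over an unbounded number of hops, so that every pair can interact. Their work leaves open which of these interactions are needed.

The results known to us do not answer this question. Random pairwise descent has been analyzed on general graphs without box constraints [3], and with box constraints when all pairs are available [4]. The method of [5] needs a hub that is far from its bounds and linked to every node. The controllers of [6], [7] use neighbor communication only, but they store multipliers and are not pairwise descent methods. Our lower bounds do not apply to them.

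We answer the question for inductive demands.

- Theorem 5 characterizes the deadlock-free graphs for almost every demand. Although deadlocks can lie far from the optimum, the criterion involves only the optimum.
- Theorems 9 and 10 show that Θ(log n) neighbors are sufficient and necessary, on every grid with bounded degrees and comparable impedances. The demands are independent and bounded, with any fixed positive mean margin. Necessity also requires a density near the ratings.
- Theorem 11 bounds the convergence time on the graph of Theorem 9.
- Theorem 12 gives the sharp range on a feeder with i.i.d. demands. At zero margin, the range is linear in n with probability bounded away from zero.

The analysis identifies the optimum with the divisible sandpile [8], [9]. Lemma 3 is its standard least action principle, and Lemma 7 is a finite-graph version of the subcritical estimates of Bou-Rabee, Peres and Sava-Huss [10]. The main new estimate, Proposition 8, shows that a prescribed set of inverters is entirely saturated with exponentially small probability. The resulting law resembles the connectivity law for wireless networks [11], but here the unavailable nodes are selected by a global optimization problem and are dependent.

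## II. Micro-grid model

The grid is a connected graph $\mathcal G$, radial or meshed, on a set $\mathcal V$ of $n$ nodes. Node $v$ has a reactive demand $d_v$ and an inverter of rating $\bar q_v>0$. The point of common coupling (PCC) is one of the nodes, and may have an arbitrarily large rating. Nodes without an inverter can be removed by Kron reduction, in which case all hypotheses refer to the reduced grid.

As in [1], the lines have a common inductance/resistance ratio and the losses are approximated by a quadratic form. Let $L$ be the Laplacian whose weights $w_{hk}$ are the inverse line resistances. We choose units so that $\sum_k w_{hk}\le 1/2$. Then $0\preceq L\preceq I$, and $P=I-L$ is the transition matrix of a symmetric random walk $X_t$ on $\mathcal G$. We will repeatedly use the flux identity

$$\sum_{v\in W}(Lz)_v=\sum_{h\in W,\;k\notin W}w_{hk}(z_h-z_k),\qquad W\subseteq\mathcal V. \tag{1}$$

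Vector inequalities, and the positive and negative parts $z^\pm$, are componentwise.

## III. Optimal reactive power flow problem

The injections should solve

$$\min_q\; J(q)=\tfrac12(d-q)^TL^\dagger(d-q)\quad\text{subject to}\quad \mathbf 1^Tq=\mathbf 1^Td,\quad -\bar q\le q\le\bar q. \tag{2}$$

The pairs allowed to interact, directly or through relays, are the *links* of a graph $\mathcal H$ on $\mathcal V$.

*Assumption 1:* $d\ge0$, $\mathbf 1^Td<\mathbf 1^T\bar q$, and every line of $\mathcal G$ is a link of $\mathcal H$.

Problem (2) then has a unique solution $q^*$. For feasible $q$, let $\phi$ solve $L\phi=d-q$. If $R_{hk}$ is the effective resistance between $h$ and $k$, then

$$J(q)-J\big(q+\alpha(\mathbf 1_h-\mathbf 1_k)\big)=\alpha(\phi_h-\phi_k)-\tfrac12\alpha^2R_{hk}. \tag{3}$$

Up to a constant factor, $\phi_h-\phi_k$ is the quantity obtained from voltage measurements in [1].

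At each iteration, the *gossip algorithm* draws a link uniformly and applies the feasible step that maximizes (3). Let $\Gamma(q)$ be the sum of these maximal gains over all links. A state is *stationary* if $\Gamma(q)=0$. Equivalently, on every link and in both orientations,

$$q_h<\bar q_h\ \text{ and }\ q_k>-\bar q_k\quad\Longrightarrow\quad\phi_h\le\phi_k. \tag{4}$$

A *deadlock* is a stationary state other than $q^*$.

*Lemma 1:* The algorithm converges almost surely to $q^*$ from every feasible state if and only if there is no deadlock.

*Proof:* A deadlock is never left. Conversely, $\sum_t\mathbb E\,\Gamma(q(t))<\infty$ because $J\ge0$, so $\Gamma(q(t))\to0$ almost surely. Since $\Gamma$ is continuous on the compact feasible set, every limit point is stationary. ∎

*Lemma 2:* In a stationary state, $q_v>-\bar q_v$ for all $v$.

*Proof:* On $W=\{v:q_v=-\bar q_v\}$ we have $L\phi>0$. If $W$ is nonempty, (1) gives a line with $h\in W$, $k\notin W$ and $\phi_h>\phi_k$. This contradicts (4). ∎

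The optimum is stationary for the complete graph, so its unsaturated nodes minimize its potential. Let $u$ be this potential, normalized by $\min u=0$. It is the vector of marginal losses at the optimum. With $b=d-\bar q$ and $s=\bar q-q^*$, we obtain

$$u\ge0,\qquad s=Lu-b\ge0,\qquad u^Ts=0. \tag{5}$$

*Lemma 3:* For every $b$ with $\mathbf 1^Tb<0$, system (5) has a unique solution $u=U(b)$, $s=S(b)$. The vector $U(b)$ is the least $z\ge0$ with $Lz\ge b$. Moreover:

i) $U$ is nondecreasing, subadditive and convex;

ii) $U=(b+PU)^+$ and $S=(b+PU)^-$, so $S$ is nonincreasing;

iii) $b$ has nonnegative sum on each connected component of $\{U>0\}$ in $\mathcal G$.

*Proof:* The function $\frac12z^TLz-b^Tz$ is coercive on $z\ge0$, and its minimizers solve (5). Any solution $u$ has a zero, since $\mathbf 1^Ts>0$. Let $z\ge0$ and $Lz\ge b$. On the proper subset $W=\{u>z\}$ we have $L(u-z)\le0$, so $W$ is empty by (1). This proves minimality, uniqueness and i). Statement ii) follows from $u-s=b+Pu$, and iii) follows from (1). ∎

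## IV. Deadlock-free communication graphs

Let $F=\{v:s_v>0\}$ be the nonempty set of nodes that are unsaturated at the optimum. We call the demand *generic* if the values of $u$ outside $F$ are positive and distinct. For fixed $F$, these values are an invertible linear function of $(b_v)_{v\notin F}$. Hence the nongeneric demands lie in finitely many hyperplanes.

*Lemma 4:* Suppose that $u$ is constant on a nonempty set $W$ and strictly larger at every node outside $W$ that is linked to $W$. If $F\not\subseteq W$, there is a deadlock.

*Proof:* Let $\psi$ equal 1 on $W$ and 0 on $F\setminus W$, with $L\psi=0$ elsewhere. Then $0\le\psi\le1$, $L\psi\ne0$, and $L\psi\ge0$ on $W$.

The state $q=q^*-tL\psi$ has potential $\phi=u+t\psi$ and slack $\bar q-q=s+tL\psi$. By Lemma 2 applied to $q^*$, it is feasible for small $t>0$. Only nodes of $F\cup W$ can have positive slack. On $F\setminus W$, the potential takes its global minimum 0. On $W$ it is constant and, for small $t$, below its values at the linked outside nodes. Thus (4) holds. ∎

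**Theorem 5:** Under Assumption 1, there is no deadlock if

i) $F$ induces a connected subgraph of $\mathcal H$, and

ii) every $v\notin F$ is linked to a node of $F$ or to a node $k$ with $u_k<u_v$.

For generic demands these conditions are also necessary, and they hold if and only if every set $\{u\le t\}$, $t\ge0$, is connected in $\mathcal H$.

*Proof:* Let $q$ be stationary. Put $\sigma=\bar q-q$ and $m=\phi-u$, so that

$$Lm=\sigma-s=q^*-q. \tag{6}$$

Suppose that $m$ is not constant, and let $Z$ be the set of its maximizers. On $Z$ we have $Lm\ge0$, hence $\sigma\ge s$. If $h\in Z$ has $\sigma_h>0$ and $k$ is linked to $h$, then (4) and Lemma 2 give $m_k+u_k\ge m_h+u_h$. Therefore

$$u_k\ge u_h,\qquad\text{and }k\in Z\text{ if }u_k=u_h. \tag{7}$$

Some $x\in Z$ has a line leaving $Z$, so $(Lm)_x>0$ and $\sigma_x>0$. By ii) and (7), either $x\in F$, or $x$ is linked to some $k\in F$. In the latter case $u_k=0$ forces $u_x=0$ and $k\in Z$. Thus $Z$ meets $F$.

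Every node of $Z\cap F$ has positive slack, so i) and (7) give $F\subseteq Z$. Now $Lm\ge0$ on $F$, and $Lm=\sigma\ge0$ outside $F$. Since $Lm$ sums to zero, it vanishes, a contradiction. Hence $m$ is constant and $q=q^*$.

For generic demands, if i) fails, apply Lemma 4 to a component of $F$ in $\mathcal H$. If ii) fails at $v$, apply it to $\{v\}$. The last equivalence follows by adding the nodes to $F=\{u=0\}$ in order of increasing $u$. ∎

*Corollary 6:* Only the complete graph is deadlock-free for all demands satisfying Assumption 1.

*Proof:* Suppose that $h,k$ are not linked. Choose $s$ small and positive on $\{h,k\}$ and zero elsewhere. Choose $u$ zero on $\{h,k\}$ and small and positive elsewhere. Then $d=\bar q+Lu-s$ satisfies Assumption 1, and Lemma 4 applies to $\{h\}$. ∎

## V. Random demands

We now choose the communication graph before the demands are drawn.

*Assumption 2:* The degrees of $\mathcal G$ are at most $\Delta$, and its weights are at least $w_0>0$. The demands are independent, take values in $[0,K]$, and satisfy $\mathbb E d_v\le\bar q_v-\mu$, where $0<\mu\le K$.

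In this section $c,C$ denote positive constants that depend only on these parameters and may change between occurrences. We take $n\ge C$. We set $S(b)=0$ when $\mathbf 1^Tb\ge0$. Then $S$ is nonincreasing everywhere and $\mathbf 1^TS=(\mathbf 1^Tb)^-$. A node is *robust* if $S_v(b)\ge\eta:=\mu/4$.

### A. Abundance of unsaturated nodes

*Lemma 7:* Let the $a_v$ be independent, each supported in an interval of length $K$ and with mean at most $-\mu/4$. Then $\mathbb E[U_x(a)^2;\ \mathbf 1^Ta<0]\le C$ for every $x$.

*Proof:* Run the walk from $x$, independently of $a$, and let $Y_t=\sum_{i<t}a_{X_i}\le Kt$. Let $\tau$ be the hitting time of $\{U(a)=0\}$. By Lemma 3, $U_x(a)=\mathbb E_xY_\tau$, where $\mathbb E_x$ averages over the walk only.

Mean hitting times are at most $n^2/w_0$ by the commute time identity. Hence $\mathbb P_x[\tau>t]\le2e^{-ct/n^2}$, and

$$U_x(a)\le\mathbb E_x\max_{t\le n^3}Y_t^++C. \tag{8}$$

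Fix $1\le t\le n^3$ and a node $y$, and put $\gamma=\sum_{i<t}P^i\mathbf 1_y$. Then $L\gamma=\mathbf 1_y-P^t\mathbf 1_y$. Applying (1) to superlevel sets shows that $\gamma$ changes by at most $1/w_0$ along a line. Since $\mathbf 1^T\gamma=t$, averaging over the $j=\lceil t^{1/3}\rceil$ nodes nearest to $y$ gives
$$\gamma_y\le t/j+j/w_0\le Ct^{2/3}.$$

Let $N_t(y)$ count the visits to $y$ before time $t$. Markov's inequality and the strong Markov property give
$$\mathbb P_x\big[N_t(y)>i\lceil2\gamma_y\rceil\big]\le2^{-i}\,\mathbb P_x[N_t(y)>0].$$
Summing over $y$, we get $\max_yN_t(y)\le t^{5/6}$ except with probability $2te^{-ct^{1/6}}$. For such paths $\sum_yN_t(y)^2\le t^{11/6}$, and Hoeffding's inequality gives $Y_t\le0$ except with probability $e^{-ct^{1/6}}$. Thus $\sum_{t\le n^3}\mathbb E(Y_t^+)^2\le C$. The claim follows from (8) and Jensen's inequality. ∎

We use Talagrand's inequality [13] in the following form. If a random vector $a$ has independent coordinates in intervals of length $K$, and $\mathcal K$ is convex, then

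$$\mathbb P[a\in\mathcal K]\;\mathbb P[\operatorname{dist}_2(a,\mathcal K)\ge t]\le e^{-t^2/(4K^2)}. \tag{9}$$

**Proposition 8:** Under Assumption 2, each node is robust with probability at least $c$. Given any $j$ disjoint sets of one or two nodes, the probability that none of them consists entirely of robust nodes is at most $Ce^{-cj}$.

*Proof:* Let $\beta=\mu/8$ and $p=\mu/(2K)$.

*Step 1: marking.* Draw independent variables $b'_v$ from the upper $1-p$ quantiles of the laws of the $b_v$. Independently, mark each node with probability $p$. Set $b_v=b'_v$ at unmarked nodes, and draw $b_v$ from its lower $p$ quantiles at marked nodes. Then $b$ has the correct law, $b\le b'$, and
$$\mathbb Eb'_v\le\mathbb Eb_v+pK\le-4\beta.$$
At a marked node, $b_v\le\operatorname{ess\,inf}b'_v\le-4\beta$.

For an integer $r$, define
$$\Psi_x(z)=\big(P^{r+1}(z-4\beta r\mathbf 1)^+\big)_x.$$
This function is convex and nondecreasing, and depends only on the nodes within distance $r+1$ of $x$.

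Suppose that $\mathbf 1^Tb'<0$ and that all nodes within distance $r$ of $x$ are marked. At these nodes, Lemma 3 and Jensen's inequality give, for $u=U(b)$ and all $t\ge0$,
$$(u-t\mathbf 1)^+\le P\big(u-(t+4\beta)\mathbf 1\big)^+.$$
Applying this $r$ times yields $(Pu)_x\le\Psi_x(u)\le\Psi_x(U(b'))$.

Call $x$ *good* if $\mathbf 1^Tb'<0$ and $\Psi_x(U(b'))\le\beta$. This property is independent of the marks. A good node whose ball of radius $r$ is marked has $S_x(b)\ge3\beta$, so it is robust.

*Step 2: many nodes are good.* Let $b''=b'+2\beta\mathbf 1$. Lemma 7 applies to $b''$, so we can fix a constant $r$ such that
$$\mathbb E\big[\Psi_x(U(b''));\ \mathbf 1^Tb''<0\big]\le C/r\le\beta/32$$
for all $x$. Also $\mathbb P[\mathbf 1^Tb''\ge0]\le1/4$. Each node is therefore good with probability at least $1/2$, which proves the first claim.

Let $A$ be the union of the $j$ sets, and let
$$\mathcal K=\Big\{a:\ \mathbf 1^Ta<0,\ \sum_{x\in A}\Psi_x(U(a))\le\beta j/4\Big\}.$$
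This set is convex, and $\mathbb P[b''\in\mathcal K]\ge1/2$ by Markov's inequality. Fix a small constant $\kappa<4\beta^2$. By (9), except with probability $2e^{-cj}$, we can write $b''=a+e$ with $a\in\mathcal K$ and $\|e\|_2^2<\kappa j$.

Put $e'_v=e_v^2/(4\beta)-\beta$. Since $e_v-2\beta\le e'_v$, we have $b'\le a+e'$. Also $\mathbf 1^Te'<0$, because $j\le n$. By Lemma 3,
$$U(b')\le U(a)+U(e'),\qquad|\{U(e')>0\}|\le\kappa j/(4\beta^2).$$
For $\kappa$ small enough, at most $j/4$ nodes lie within distance $r+1$ of the support of $U(e')$. At most $j/4$ nodes of $A$ have $\Psi_x(U(a))>\beta$. All other nodes of $A$ are good, so at least $j/2$ of the given sets contain only good nodes.

*Step 3: revealing the marks.* Condition on such a $b'$. Since degrees are bounded, at least $cj$ of these sets have pairwise disjoint $r$-neighborhoods. These neighborhoods are entirely marked independently, each with probability at least $p^{2(\Delta+1)^r}$. The probability that none is entirely marked is at most $e^{-cj}$. ∎

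### B. The number of neighbors

For $\ell\le n$, partition $\mathcal G$ into connected *cells* with between $\ell$ and $(\Delta+1)\ell$ nodes. To do so, repeatedly cut from a rooted spanning tree a minimal descendant subtree with at least $\ell$ nodes, and merge the remainder with an adjacent cell.

Let $\mathcal H_\ell$ consist of the lines of $\mathcal G$, all pairs within a cell, and a matching of $\ell$ links between every two adjacent cells. Its degrees are at most $C\ell$, and each link spans at most $C\ell$ lines.

**Theorem 9:** Under Assumption 2, let $\ell=\lceil C_0\log n\rceil$ for a sufficiently large constant $C_0$. With probability at least $1-1/n$, Assumption 1 holds and $\mathcal H_\ell$ has no deadlock.

*Proof:* Let $\mathcal E$ be the event that every cell contains a robust node and every matching contains a link with two robust ends. By Proposition 8, it fails with probability at most $Cne^{-c\ell}\le1/n$. On $\mathcal E$ we have $\mathbf 1^Tb<0$, the robust nodes are connected in $\mathcal H_\ell$, and every other node is linked to one of them. Theorem 5 applies. ∎

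The next theorem shows that this degree has the optimal order, even if links may be arbitrarily long.

**Theorem 10:** Let Assumption 2 hold. Suppose that, for some $\zeta>0$ and every node except possibly the PCC, the law of $d_v$ dominates $\zeta$ times Lebesgue measure on $[\bar q_v-\zeta,\bar q_v+\zeta]$. Then every fixed $\mathcal H\supseteq\mathcal G$ of maximum degree $D\le c\log n$ has a deadlock with probability at least $1-n^{-1/2}$. Here the constants also depend on $\zeta$.

*Proof:* We may take $\zeta\le\min\{1,\eta/2\}$. Greedily choose at least $n/(D+1)^4-1$ *centers*, at pairwise $\mathcal H$-distance at least 5, none linked to the PCC. For a center $x$, let $Q_x$ be its set of $\mathcal H$-neighbors. Let $B_x$ consist of $x$, $Q_x$, and the $\mathcal G$-neighbors of $Q_x$. These sets are disjoint and have at most $CD$ nodes each. Call $x$ *ready* if $S(b)\ge\eta/2$ on $B_x$, and let $N$ count the ready centers.

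*Many centers are ready.* Define
$$f(b)=\sum_x\min\Big\{\frac\eta2,\ \Big(\min_{v\in B_x}S_v(b)-\frac\eta2\Big)^+\Big\}\le\frac\eta2N.$$
Robustness of a node is a decreasing event. By Harris's inequality and Proposition 8, all of $B_x$ is robust with probability at least $e^{-CD}$. Hence $\mathbb Ef\ge n^{3/4}$ if the constant in $D\le c\log n$ is small enough.

Changing one demand moves all entries of $S$ in the same direction, by at most $K$ in total. It therefore changes $f$ by at most $K$. The bounded differences inequality [14] gives $N\ge cn^{3/4}$ except with probability $e^{-c\sqrt n}$.

*A ready center can be isolated.* Let $x$ be ready, and write $Q=Q_x$. Take $z\in(0,\zeta)^Q$, extended by zero, so that $|Lz|\le\zeta/2$. Replace $b$ on $Q$ by $(Lz)_Q$, and call the result $\tilde b$.

Since $u$ vanishes on $B_x$, the vector $L(u+z)-\tilde b$ vanishes on $Q$. It is at least $\eta/4$ on $B_x\setminus Q$, and equals $s$ elsewhere. Thus $U(\tilde b)=u+z$, and $x$ is a strict local minimum of $U(\tilde b)$ in $\mathcal H$.

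The set $T_x$ of possible replacements has volume $\zeta^{|Q|}\det L_{QQ}$, and $\det L_{QQ}\ge w_0^{|Q|}$ by the matrix-tree theorem. Consequently
$$\mathbb P[b_Q\in T_x]\ge(\zeta^2w_0)^D.$$

*Counting.* Let $\Omega_x$ be the event that $x$ is ready and there is no deadlock. Let $\tilde\Omega_x$ contain all vectors obtained from $\Omega_x$ by these replacements. By independence,
$$\mathbb P[\tilde\Omega_x]\ge(\zeta^2w_0)^D\,\mathbb P[\Omega_x].$$

On $\tilde\Omega_x$, no other center $x'$ is a strict local minimum. Indeed, the replacement leaves $u$ unchanged at $x'$ and its $\mathcal H$-neighbors. Since $x\in F$, Lemma 4 would then have given a deadlock before the replacement. The events $\tilde\Omega_x$ are therefore disjoint, and
$$\mathbb E[N;\ \text{no deadlock}]=\sum_x\mathbb P[\Omega_x]\le e^{CD}.$$
So a deadlock exists except with probability $Ce^{CD}n^{-3/4}+e^{-c\sqrt n}\le n^{-1/2}$. ∎

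### C. Convergence time

Let $g(q)=J(q)-J(q^*)$.

**Theorem 11:** In the setting of Theorem 9, fix demands in the event $\mathcal E$. For every feasible initial state and $0<\delta\le1/2$, gossip on $\mathcal H_\ell$ reaches $g\le\delta$ in an expected number of iterations at most

$$Cn(\log n)^8\big(g(q(0))+\log(1/\delta)\big).$$

*Proof:* It suffices to prove

$$\Gamma(q)\ge c\ell^{-7}\min\{g(q),1\}. \tag{10}$$

There are at most $Cn\ell$ links, so (10) makes the expected decrease at least $\lambda\min\{g,1\}$, where $\lambda=c/(n\ell^8)$. Reaching $g\le1$ then takes at most $g(q(0))/\lambda$ expected iterations. Afterwards $\mathbb Eg$ contracts by $1-\lambda$ per iteration.

Let $\xi=c_1\ell^{-3}$ for a small constant $c_1$. Every link has $R_{hk}\le C\ell$. By (3), either $\Gamma(q)\ge c\xi^2/\ell$, which gives (10), or on every link

$$\sigma_h\ge\xi\ \text{ and }\ q_k+\bar q_k\ge\xi\quad\Longrightarrow\quad\phi_h\le\phi_k+\xi. \tag{11}$$

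Assume (11), with $\sigma$ and $m$ as in (6).

*Every node can decrease by $\mu/2$.* On $W=\{q<-\mu/2\}$ we have $L\phi>\mu/2$. If $W$ is nonempty, (1) gives a line leaving $W$ along which $\phi$ drops by at least $\mu/\Delta$. Since $\bar q\ge\mu$, this contradicts (11).

*Every robust node can increase by $\eta/2$.* Otherwise, let $x$ maximize $m$ among the robust nodes with $\sigma<\eta/2$. Any robust $h$ is joined to $x$ by at most $2\operatorname{dist}(x,h)+1$ links through robust nodes, where the distance is taken in $\mathcal G$. On these nodes $m=\phi$. At each step of this path, either the new value of $m$ is at most $m_x$, or (11) bounds its increase by $\xi$.

Any other node $h$ with $\sigma_h\ge\xi$ has $m_h\le\phi_h\le m_k+\xi$, where $k$ is a robust node of its cell. Hence
$$m_h\le m_x+\xi\big(2\operatorname{dist}(x,h)+C\ell\big)$$
on the set $T$ of nodes that are robust or have $\sigma\ge\xi$. Outside $T$, (6) gives $Lm\le\xi$.

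Run the walk from $x$, and let $\tau\ge1$ be its return time to $T$. If $z$ vanishes on $T$, then Cauchy–Schwarz within each cell gives $\|z\|_2^2\le C\ell^2z^TLz$. So $\mathbb P_x[\tau>t+1]\le\sqrt n\,(1-c/\ell^2)^t$, and $\mathbb E_x\tau\le C\ell^3$. Optional stopping now gives
$$(Pm)_x\le m_x+\xi(3\,\mathbb E_x\tau+C\ell)\le m_x+Cc_1.$$
But $(Pm)_x-m_x=s_x-\sigma_x>\eta/2$, a contradiction for small $c_1$.

*Decomposition into links.* We have $g=u^T\sigma+\frac12m^TLm$. Thus $m^TLm\le2g$ and $\phi^T(q^*-q)\ge g$.

For adjacent cells $A,B$, assign the coefficient $\sum_{v\in A,\,y\in B}w_{vy}(m_v-m_y)$ to a matching link with robust ends, oriented from $A$ to $B$. Subtracting these exchanges from $q^*-q=Lm$ leaves a vector with zero sum on each cell. Write it using the links to one fixed robust node of each cell. This gives
$$q^*-q=\sum\alpha_{hk}(\mathbf 1_h-\mathbf 1_k),\qquad\sum\alpha_{hk}^2\le C\ell g.$$
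The bound follows from Cauchy–Schwarz, since $\|Lm\|_2^2\le m^TLm$ and at most $C\ell$ lines leave each cell.

A nonrobust node $v$ occurs in only one term, with coefficient $q_v^*-q_v$. Each step $\theta\alpha_{hk}$ is therefore feasible on its own if $\theta\le1$ and $\theta|\alpha_{hk}|\le\eta/2$. Summing (3) gives $\Gamma\ge\theta g-C\theta^2\ell^2g$. For $g>0$, the choice $\theta=c\min\{\ell^{-2},(\ell g)^{-1/2}\}$ proves (10). ∎

Once $g\le1$, the time per digit of accuracy is within a polylogarithmic factor of the order $n$ attained on unconstrained radial grids [2]. The initial term can be polynomial in $n$, and we do not claim that it is sharp.

## VI. The sharp range on a single feeder

Consider a path $0,\dots,n-1$ with weights at least $w_0$. Node 0 is the PCC, with $d_0=0$ and $\bar q_0>nK$. The other nodes have a common rating $\bar q$ and i.i.d. demands with a density on $[0,K]$, such that $\mathbb P[d_1>\bar q]>0$.

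Since (5) implies $q^*\ge0$, the PCC belongs to $F$. The demands are therefore almost surely generic. Let $\rho_n$ be the least range for which linking all pairs at distance at most $\rho_n$ leaves no deadlock.

**Theorem 12:** i) If $\mathbb Ed_1<\bar q$, then $\rho_n/\log n\to1/I$ in probability, where

$$I=-\log\inf_{\theta\ge0}\mathbb E\,e^{\theta(d_1-\bar q)}.$$

ii) If $\mathbb Ed_1=\bar q$, then $\liminf_n\mathbb P[\rho_n>n/9]>0$.

*Proof:* i) We adapt the block argument of the Erdős–Rényi law [12]. Fix a small $\varepsilon>0$. By Lemma 3, $b$ has nonnegative sum on each maximal run of saturated nodes. A given interval of length $j$ has this property with probability at most $e^{-Ij}$. So, with probability tending to one, all runs are shorter than $(1+\varepsilon)\log n/I$. Theorem 5 gives the upper bound.

Cramér's rate function for $b_1$ is continuous at 0, so its value at some $a>0$ is at most $I/(1-\varepsilon)$. Fix a large integer $M$, and take a multiple $j$ of $M$ with $j\sim(1-2\varepsilon)\log n/I$. Call an interval of $j$ nodes *heavy* if $b$ has average at least $a$ on each of its $M$ equal blocks. By Cramér's theorem, this has probability at least $n^{-(1-2\varepsilon)/(1-\varepsilon)-o(1)}$. Thus the first half of the feeder contains a heavy interval with probability tending to one.

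Let $\gamma$ be the Dirichlet Green function of this interval. Since $Lu\ge b$ and $u\ge0$, we have $u_x\ge\sum_y\gamma(x,y)b_y$. The function $\gamma(x,\cdot)$ is $1/w_0$-Lipschitz. If $x$ is at least $\varepsilon j$ from both ends, then $\gamma(x,x)\ge c\varepsilon j$, so $\sum_y\gamma(x,y)\ge c\varepsilon^2j^2$. Replacing $\gamma(x,\cdot)$ by its block averages gives
$$u_x\ge ca\varepsilon^2j^2-Cj^2/M>0$$
for large $M$.

Hence there is a saturated run of length at least $(1-2\varepsilon)j-2$. The PCC lies on its left. By the upper bound on runs, another node of $F$ lies on its right. Condition i) of Theorem 5 fails for every smaller range.

ii) Let $f_k=\sum_{v\ge k}b_v$, $z_0=0$, and $z_k=z_{k-1}+f_k/w_{k-1,k}$. If $z_k>0$ for all $k\ge1$, then $z$ solves (5) and $F=\{0\}$.

Choose a continuous $\chi\ge-2\varepsilon$ on $[0,1]$ with $\chi(1)=0$, equal to 1 on $[0,\frac14]$, to $-2\varepsilon$ on $[\frac38,\frac12]$, and to $2\varepsilon$ on $[\frac58,\frac34]$. By Donsker's theorem and the full support of Wiener measure, the event
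$$\max_{k\ge1}|f_k/\sqrt n-\chi(k/n)|<\varepsilon$$
has probability bounded away from zero for large $n$.

On this event, $z$ first rises by at least $cn^{3/2}$, and later falls by at most $C\varepsilon n^{3/2}$. For small $\varepsilon$, therefore, $u=z$. Moreover, $u$ decreases on $[3n/8,n/2]$ and increases on $[5n/8,3n/4]$. Its minimizer on $[3n/8,3n/4]$ violates condition ii) of Theorem 5 for every range up to $n/9$. ∎

As the margin $\mu=\bar q-\mathbb Ed_1$ decreases to zero, $1/I\sim2\operatorname{Var}(d_1)/\mu^2$. For small margins, halving the margin thus roughly quadruples the required range.

Theorem 12 also quantifies the role of the forwarding probability $\epsilon\in(0,1)$ in [1], when messages travel along the lines. A deadlock for range $\rho_n-1$ can be left only by a message forwarded at least $\rho_n-1$ times. In case i), with probability tending to one, there is therefore a state whose expected escape time is at least
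$$\epsilon^{1-\rho_n}=n^{\log(1/\epsilon)/I+o(1)}.$$

## VII. Conclusions

For generic inductive demands, the optimum alone determines whether saturation can stop a gossip algorithm. Worst-case demands require all pairs to interact. Under the hypotheses of Theorems 9 and 10, the required number of neighbors is of order $\log n$, on radial and meshed grids alike.

The constants in Section V deteriorate quickly as the margin shrinks, and we have found the sharp constant only for a single feeder. Capacitive demands, correlated demands and the exact AC model remain open.

## References

[1] S. Bolognani, A. Carron, A. Di Vittorio, D. Romeres, L. Schenato, and S. Zampieri, "Distributed multi-hop reactive power compensation in smart micro-grids subject to saturation constraints," in *Proc. IEEE Conference on Decision and Control*, 2012.

[2] S. Bolognani and S. Zampieri, "A distributed control strategy for reactive power compensation in smart microgrids," *IEEE Transactions on Automatic Control*, vol. 58, 2013.

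[3] I. Necoara, Yu. Nesterov, and F. Glineur, "Random block coordinate descent methods for linearly constrained optimization over networks," arXiv:1504.06340.

[4] I. Necoara and A. Patrascu, "A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints," arXiv:1302.3074.

[5] A. Cristofari, "An almost cyclic 2-coordinate descent method for singly linearly constrained problems," arXiv:1806.07826.

[6] S. Bolognani, R. Carli, G. Cavraro, and S. Zampieri, "Distributed reactive power feedback control for voltage regulation and loss minimization," *IEEE Transactions on Automatic Control*, vol. 60, 2015.

[7] G. Qu and N. Li, "Optimal distributed feedback voltage control under limited reactive power," arXiv:1810.11121.

[8] L. Levine and Y. Peres, "Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile," *Potential Analysis*, vol. 30, 2009.

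[9] L. Levine, M. Murugan, Y. Peres, and B. E. Ugurcan, "The divisible sandpile at critical density," *Annales Henri Poincaré*, vol. 17, 2016.

[10] A. Bou-Rabee, Y. Peres, and E. Sava-Huss, "Divisible sandpiles via random walks in random scenery," arXiv:2604.13968, 2026.

[11] F. Xue and P. R. Kumar, "The number of neighbors needed for connectivity of wireless networks," *Wireless Networks*, vol. 10, 2004.

[12] P. Erdős and A. Rényi, "On a new law of large numbers," *Journal d'Analyse Mathématique*, vol. 23, 1970.

[13] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publications Mathématiques de l'IHÉS*, vol. 81, 1995.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
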